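# Planar Conjugate Gradient Algorithm: Worst-Case Convergence for a Prescribed Sequence of Curvature Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an indefinite Newton equation, the planar conjugate gradient method meets positive and negative curvatures in some order. We ask what this order says about convergence. In exact arithmetic, for nonsingular symmetric matrices with condition number at most $\kappa$, $\kappa\ge4$, we answer the question for every sequence of signs. Each maximal run of $\ell$ equal signs contributes its own reduction factor, which is given by a Zolotarev extremal problem. Our upper and lower bounds on the worst-case least residual differ only by prefactors independent of the sequence and by the replacement of $\ell-1$ with $\ell+1$. Up to absolute constants, a run contributes $\ell\min\{\ell,\sqrt\kappa\}/\kappa$ to the logarithm of the residual reduction. Thus, the slow rate of indefinite systems requires frequent changes of sign; many negative curvatures are not enough.

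**Key Words.** Planar conjugate gradient method, truncated Newton method, indefinite linear systems, negative curvature, Zolotarev polynomials.

## 1. Introduction

This paper is concerned with the inner iterations of the truncated Newton scheme TNFLR of Fasano (Ref. 1). The scheme applies the planar conjugate gradient (CG) Algorithm FLR (Ref. 2) to the equation

$$Hd+g=0, \tag{1}$$

where $H$ is symmetric and nonsingular. It does not stop at the first negative curvature. It goes on, and sorts its steps into the index sets $I^P$, $I^N$, $I^{Pla}$ of positive, negative, and planar steps. In Ref. 1, these sets serve to build a descent direction. We show that the way in which they interleave controls also the speed of the inner iterations.

Let $\mathcal K_m=\operatorname{span}\{g,\dots,H^{m-1}g\}$ and

$$\rho_m=\min_{d\in\mathcal K_m}\|Hd+g\|/\|g\|.$$

This is the relative MINRES residual; by Section 5, it determines when Algorithm FLR stops. If the condition number is at most $\kappa$, the classical bounds (Ref. 3) are

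$$\rho_m\le 2e^{-m\chi},\qquad \chi=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad H\text{ definite}, \tag{2a}$$

$$\rho_m\le 2e^{-(m-1)/\kappa},\qquad H\text{ indefinite}. \tag{2b}$$

The known refinements use spectral information: two enclosing intervals (Ref. 4), outlying eigenvalues (Ref. 5), or the distances between Ritz values and eigenvalues (Refs. 6–7). The closest results in optimization concern the iterations preceding the first nonpositive curvature. The capped CG of Ref. 8 deduces the existence of such a curvature from slow convergence; Ref. 9 bounds MINRES until its detection; Ref. 10 treats CG in the presence of small eigenvalues of either sign. We know of no bound that uses the signs met afterward.

Let $w$ be the word formed by the first $m$ signs. A *run* is a maximal group of consecutive equal signs. If the runs have lengths $\ell_1,\dots,\ell_J$, set

$$\Sigma(w)=\frac1\kappa\sum_{j=1}^J\ell_j\min\{\ell_j,\sqrt\kappa\}. \tag{3}$$

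For $\kappa\ge4$, we prove that the worst value of $\ln(1/\rho_m)$, among all the systems producing $w$, is of order $\Sigma(w)$, up to an additive constant. Theorem 2.1 is more precise and gives the leading constants in Table 1. For instance, $m/2$ positive steps followed by $m/2$ negative steps force the rate (2a) when $m\gg\sqrt\kappa$. The same steps in alternating order guarantee only a rate of the order (2b). No bound based on the inertia of $H$, or on the sizes of the index sets, can separate these cases.

**Table 1.** Worst-case value of $\ln(1/\rho_m)$ when it is large ($\kappa\ge4$; see Corollary 5.1).

| Runs | $\ln(1/\rho_m)$ |
|---|---|
| all of bounded length | of order $m/\kappa$ |
| all with $1\ll\ell_j\ll\sqrt\kappa$ | $\sim(2/\pi\kappa)\sum_j\ell_j^2$ |
| all with $\ell_j\gg\sqrt\kappa$ | $\sim m\chi$ |

Several of our tools are classical. The description of a tridiagonal matrix as a loaded string goes back to Stieltjes and Krein (Ref. 11); see Ref. 12 for the connection with CG. The potential of Section 3 is the width of a Gauss–Radau enclosure of $g^TH^{-1}g$ (Ref. 13). Lagrange weights were used to prove the sharpness of CG bounds in Ref. 14. Our contribution is the sharp contraction of the potential over one run, together with a way of joining extremal runs of arbitrary lengths.

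All norms are Euclidean and the arithmetic is exact. The symbols $\lambda,\Lambda$ stand for the smallest and largest moduli of the eigenvalues of $H$; $C_M$ is the Chebyshev polynomial of degree $M$; $c,C$ are positive absolute constants which may change from line to line.

Section 2 states the main result. Sections 3 and 4 prove its two parts. Section 5 derives iteration counts, and Section 6 gives the conclusions.

## 2. Sign Sequence of Algorithm FLR

Algorithm FLR starts from $r_1=p_1=-g$. At Step $i$, the residual $r_i$ is orthogonal to $\mathcal K_{i-1}$ and the direction $p_i\in r_i+\mathcal K_{i-1}$ is conjugate to $\mathcal K_{i-1}$. If the curvature $v_i=p_i^THp_i$ passes a threshold test, a standard CG step is taken. Otherwise, a planar step is taken along $p_i$ and a vector $q_i\in Hp_i+\mathcal K_{i-1}$ conjugate to $\mathcal K_{i-1}$. This step uses the quantities

$$\delta_i=p_i^THq_i=\|Hp_i\|^2,\qquad \Delta_i=v_i\,q_i^THq_i-\delta_i^2\ne0,$$

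and it increases $i$ by two.

Every step records $s_i=\operatorname{sign}v_i$, with $\operatorname{sign}0=+$. A planar step records also $s_{i+1}=s_i\operatorname{sign}\Delta_i$. We call $s_1s_2\cdots$ the *sign sequence* of $(H,g)$. It lists the signs of the pivots in the $LDL^T$ factorization of the Lanczos tridiagonal matrix, a zero pivot and its successor being read as $+-$. Hence, it does not depend on the thresholds.

For $\kappa>1$ and an integer $M\ge0$, define $\Phi(M)=\Phi_\kappa(M)\ge0$ by

$$\cosh\Phi_\kappa(M)=\max\{P(0):\ \deg P\le M,\ |P|\le1\text{ on }\{-1\}\cup[1,\kappa]\}. \tag{4}$$

This is a problem of Zolotarev type (Ref. 15). We have $\Phi(0)=\Phi(1)=0$. Moreover, $\Phi_\kappa(M)$ is nonincreasing in $\kappa$; it is right continuous in $\kappa$, as one sees by rescaling an extremal polynomial.

**Theorem 2.1.** Let $\kappa\ge4$ and let $w$ be any word of $m$ signs, with runs of lengths $\ell_1,\dots,\ell_J$.

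(i) Suppose that $H$ is symmetric, has condition number at most $\kappa$, and that the sign sequence of $(H,g)$ begins with $w$. Then,

$$\frac{\rho_m}{\kappa}\le\frac{\lambda\operatorname{dist}(H^{-1}g,\mathcal K_m)}{\|g\|}\le\exp\Big[-\sum_j\Phi_\kappa(\ell_j-1)\Big]. \tag{5}$$

Moreover, for every $\kappa'>\kappa$,

$$\rho_m\le(1-\kappa/\kappa')^{-1/2}\exp\Big[-\sum_j\Phi_{\kappa'}(\ell_j-1)\Big]. \tag{6}$$

(ii) There is a pair $(H,g)$ of order $m+2$ which satisfies the hypotheses of (i) and for which

$$\rho_m\ge\frac1{250}\exp\Big[-\sum_j\Phi_\kappa(\ell_j+1)\Big]. \tag{7}$$

By (4), each run acts like a fresh solve of a system having a single eigenvalue on the wrong side of the origin, whatever the actual inertia of $H$.

### 2.1. Properties of the Function $\Phi$

For $M\ge2$ and nodes $0<\theta_1<\dots<\theta_{M-1}$, set

$$L_k=\prod_{l\ne k}\frac{\theta_l}{\theta_l-\theta_k}.$$

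Then, $L_k$ has the sign $(-1)^{k-1}$, and $R(0)=\sum_kL_kR(\theta_k)$ whenever $\deg R\le M-2$. If $\theta_1>1$, set also

$$Z(\theta)=1+\sum_{k\text{ odd}}\frac{2L_k}{\theta_k^2-1}.$$

**Lemma 2.1.** For $M\ge2$, $\cosh\Phi(M)$ is the minimum of $Z(\theta)$ over $1<\theta_1<\dots<\theta_{M-1}\le\kappa$.

**Proof.** Interpolate at the nodes $-1,1,\theta_1,\dots,\theta_{M-1}$ and evaluate at $0$. The Lagrange weights are positive at $\pm1$ and equal $-L_k/(\theta_k^2-1)$ at $\theta_k$. They add up to one, so their moduli add up to $Z(\theta)$. Hence, $\cosh\Phi(M)\le Z(\theta)$.

Next, let $R$ maximize $R(0)$ subject to $\deg R\le M-2$ and to $R\ge0$, $(t^2-1)R\le2$ on $[1,\kappa]$. Let $U$ and $V$ be the disjoint compact subsets of $[1,\kappa]$ where $(t^2-1)R=2$ and $R=0$, respectively.

There is an increasing sequence of $M-1$ points lying alternately in $U,V,U,\dots$. Indeed, otherwise, some polynomial of degree at most $M-2$ would be negative on $U$ and positive on $V\cup\{0\}$; adding a small multiple of it would improve $R$. With these points as nodes, $P=1-(t^2-1)R$ is admissible in (4) and $P(0)=Z(\theta)$. $\square$

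In particular, $e^{-\Phi(2)}=(\kappa-1)/(\kappa+1)$.

**Lemma 2.2.** Let $M\ge2$, $\kappa\ge4$, and $u=(M/\kappa)\cot(\pi/2M)$. Then:

(a) $2\sinh(\Phi(M)/2)\ge u$; if $M\le\sqrt\kappa$, also $2\sinh(\Phi(M)/2)\le u\,[1-M^4/(9\kappa^2)]^{-1/2}$;

(b) $(M-1)\chi-4\le\Phi(M)\le M\chi$;

(c) $c\le\kappa\,\Phi(M)/(M\min\{M,\sqrt\kappa\})\le C$.

**Proof.** (a) Put

$$t(\vartheta)=\kappa\,\frac{\cos(\pi/M)-\cos\vartheta}{1+\cos(\pi/M)},\qquad R(t)=\frac{1+\cos M\vartheta}{t^2}.$$

Then, $R$ is a polynomial of degree $M-2$ with $R(0)=u^2/2$. The polynomial $1-(t^2-1)R$ is admissible in (4), which gives the lower bound.

Now take $\theta_k=t((k+1)\pi/M)$. For $M=2$, we have $\theta_1=\kappa$. For $M\ge3$,

$$\theta_1\ge\kappa\sin(3\pi/2M)\sin(\pi/2M)\ge3\kappa/M^2.$$

Interpolation of $R$ gives $u^2/2=\sum_{k\text{ odd}}2L_k/\theta_k^2$. Thus, if $M\le\sqrt\kappa$, we have $Z(\theta)-1\le(1-\theta_1^{-2})^{-1}u^2/2$, and Lemma 2.1 applies.

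(b) Let $\varphi(t)=(\kappa+1-2t)/(\kappa-1)$, so that $\varphi(0)=\cosh\chi$. The upper bound is the extremal property of $C_M(\varphi(t))$.

For the lower bound, let $j=\lceil1/\chi\rceil$. The claim is trivial if $M\le j$. Otherwise, put $X=C_j(\varphi(-1))$ and

$$P(t)=\frac{X-C_j(\varphi(t))}{X+1}\,C_{M-j}(\varphi(t)).$$

This polynomial is admissible in (4). The convexity of $C_j$ on $[1,\infty)$ gives $X\ge2\cosh j\chi-1$. Hence, at $t=0$, the first factor is at least $(1-1/\cosh1)/2>1/6$. It follows that $e^{\Phi(M)}\ge e^{(M-j)\chi}/12$. Since $j\chi<1+\chi$, the claim follows.

(c) We have $M^2/(2\kappa)\le u\le2M^2/(\pi\kappa)$ and $2/\sqrt\kappa\le\chi\le C/\sqrt\kappa$. For the upper bound, use (a) if $M\le\sqrt\kappa$ and (b) otherwise. For the lower bound, use (a) if $M\le5\sqrt\kappa$ and (b) otherwise. $\square$

## 3. Residual Reduction over a Run

A *string* is a list of masses $\mu_i>0$ at positions $\xi_i\in\mathbb R$, $i=1,\dots,n$. Set $\xi_{n+1}=0$ and $a_i=\xi_i-\xi_{i+1}$. For $z\in\mathbb R^n$, set

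$$\psi_i=z_i/\sqrt{\mu_i},\quad\psi_{n+1}=0,\qquad S_i=S_{i-1}+\sqrt{\mu_i}\,z_i,\quad S_0=0.$$

If no $a_i$ vanishes, the string defines a tridiagonal matrix $H$ through

$$z^THz=\sum_i\frac{(\psi_i-\psi_{i+1})^2}{a_i},\qquad z^TH^{-1}z=\sum_ia_iS_i^2=\sum_i\xi_i(S_i^2-S_{i-1}^2). \tag{8}$$

To check the second formula, write $H=G^T\operatorname{diag}(a)^{-1}G$, with $(Gz)_i=\psi_i-\psi_{i+1}$, and note that $G^TS=z$.

Take $g=-e_1$. The pivots are $1/(\mu_ia_i)$, so that $s_i=\operatorname{sign}a_i$. The space $\mathcal K_j$ is spanned by $e_1,\dots,e_j$, and $H\mathcal K_{j-1}=\{z\in\mathcal K_j:S_j=0\}$. Therefore,

$$-g+H\mathcal K_{j-1}=\{z\in\mathcal K_j:S_j=\sqrt{\mu_1}\},\qquad\rho_{j-1}^2=\frac{\mu_1}{\mu_1+\dots+\mu_j}. \tag{9}$$

Conversely, by its $LDL^T$ factorization, every irreducible symmetric tridiagonal matrix with nonzero pivots has the form (8) with $\mu_1=1$, up to the signs of the basis vectors.

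### 3.1. Monotone Blocks

A *positive block* consists of $M\ge2$ consecutive masses, renumbered $1,\dots,M$, with $\xi_1>\dots>\xi_M$. A *negative block* has increasing positions. The matrix $N$ of a block is defined by

$$z^TNz=\sum_{i<M}(\psi_i-\psi_{i+1})^2/|a_i|.$$

It has the null vector $x=(\sqrt{\mu_i})$ and simple eigenvalues $0<\theta_1<\dots<\theta_{M-1}$, with unit eigenvectors $y_k$. Put

$$K=\sum_i\mu_i,\qquad A_k=y_k(1)/x_1,\qquad B_k=-y_k(M)/x_M.$$

For an irreducible symmetric tridiagonal matrix, the product of the first and last entries of a unit eigenvector is inversely proportional to the derivative of the characteristic polynomial at its eigenvalue (Ref. 16, Chapter 7). Comparing $y_k$ with $x/\sqrt K$, we obtain

$$KA_kB_k=L_k. \tag{10}$$

For $\sigma=\pm1$, let $D^\sigma(S,S')$ be the infimum of

$$\|z\|^2-\sigma\sum_{i=1}^M\xi_i(S_i^2-S_{i-1}^2)$$

over $z\in\mathbb R^M$, where the partial sums start from $S_0=S$ and must end at $S_M=S'$. The reflection $\xi\to-\xi$ exchanges positive and negative blocks; it exchanges also $D^+$ and $D^-$.

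**Lemma 3.1.** For a positive block with $\theta_1>1$, the infimum is attained and

$$D^\sigma(S,S')=\frac{(S'-S)^2}K-\sigma(\xi_MS'^2-\xi_1S^2)-\sum_k\frac{\sigma(A_kS+B_kS')^2}{\theta_k-\sigma}. \tag{11}$$

**Proof.** Write $z=(S'-S)x/K+\sum_kc_ky_k$. Put $\psi^k_i=y_k(i)/x_i$ and $U^k_i=\sum_{l\le i}x_ly_k(l)$. Adding the first $i$ rows of $Ny_k=\theta_ky_k$ with the weights $x_l$ gives

$$\theta_ka_iU^k_i=\psi^k_i-\psi^k_{i+1},\qquad i<M.$$

Hence, the vectors $\sqrt{\theta_k}\,U^k$ form an orthonormal basis of $\mathbb R^{M-1}$ for the inner product with weights $a_i$. Summation by parts yields

$$\theta_k\sum_{i<M}a_iS_iU^k_i=A_kS+B_kS'+c_k.$$

By the Parseval identity,

$$\sum_{i=1}^M\xi_i(S_i^2-S_{i-1}^2)=\xi_MS'^2-\xi_1S^2+\sum_k\frac{(A_kS+B_kS'+c_k)^2}{\theta_k}. \tag{12}$$

This identity does not require $\theta_1>1$. Since $\|z\|^2=(S'-S)^2/K+\sum_kc_k^2$, minimizing over each $c_k$ gives (11). $\square$

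Consequently, for a block of either sign with $\theta_1>1$,

$$\tfrac12(D^++D^-)(S,S')=\frac{(S'-S)^2}K-\sum_k\frac{(A_kS+B_kS')^2}{\theta_k^2-1}. \tag{13}$$

**Lemma 3.2.** Consider a block with $\theta_1>1$ and $\theta_{M-1}\le\kappa$, and let $\tau=e^{-\Phi(M)}$. Then, $(D^++D^-)(\tau,1)\le0$. Equality holds if $\theta$ minimizes $Z$ and $|B_k|=\tau|A_k|$ for all $k$.

**Proof.** By (10), $(A_k\tau+B_k)^2\ge4\tau L_k/K$ for $k$ odd; for $k$ even, we bound the square below by zero. Both bounds are equalities if $|B_k|=\tau|A_k|$. Since $(1-\tau)^2=2\tau(\cosh\Phi(M)-1)$, the right-hand side of (13) at $(\tau,1)$ is at most

$$(2\tau/K)\,[\cosh\Phi(M)-Z(\theta)].$$

Now, apply Lemma 2.1. $\square$

### 3.2. Proof of Theorem 2.1(i)

We restrict $H$ to the largest Krylov space, write it in the Lanczos basis, and take $\|g\|=1$. Suppose first that no pivot vanishes, that $\|H^{-1}\|<1$, and that $\|H\|\le\kappa'$. Represent $H$ by a string with $\mu_1=1$, and define the potential

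$$\Omega_j=\sum_{\sigma=\pm1}\min\{\|z\|^2-\sigma z^TH^{-1}z:\ z\in\mathcal K_j,\ S_j=1\}.$$

Then, $\Omega_1=2$ and $\Omega_j$ is nonincreasing.

Let $s_p,\dots,s_{p+\ell-1}$ be a run with $\ell\ge3$. The masses $p+1,\dots,p+\ell-1$ form a block with $M=\ell-1$. We check the hypotheses of Lemma 3.2.

- For $z$ supported on the block, all the nonzero terms of $z^THz$ in (8) have the same sign. Hence, $z^TNz\le|z^THz|$ and $\theta_{M-1}\le\kappa'$.
- Taking $z=y_1$ in (8) and (12) gives $1/\theta_1\le\|H^{-1}\|<1$.

Let $\tau=e^{-\Phi_{\kappa'}(\ell-1)}$. For each $\sigma$, multiply the minimizer occurring in $\Omega_p$ by $\tau$, and extend it over the block by the minimizer of $D^\sigma(\tau,1)$. Lemma 3.2 gives

$$\Omega_{p+\ell-1}\le\tau^2\Omega_p+(D^++D^-)(\tau,1)\le\tau^2\Omega_p.$$

Shorter runs have $\Phi(\ell-1)=0$. Thus,

$$\Omega_m\le2e^{-2F},\qquad F=\sum_j\Phi_{\kappa'}(\ell_j-1).$$

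Let $z^\pm$ be the two minimizers in $\Omega_m$, and put $a=(z^++z^-)/2$, $b=(z^+-z^-)/2$. Then,

$$\Omega_m/2=\|a\|^2-\|H^{-1}a\|^2+\|H^{-1}a-b\|^2\ge\|H^{-1}a-b\|^2.$$

By (9), $H^{-1}a-b\in-H^{-1}g+\mathcal K_m$. Again by (9), $\Omega_m\ge2(1-\|H^{-1}\|)\rho_{m-1}^2$. Therefore,

$$\operatorname{dist}(H^{-1}g,\mathcal K_m)\le e^{-F},\qquad(1-\|H^{-1}\|)\,\rho_m^2\le e^{-2F}. \tag{14}$$

We remove now the extra assumptions. For small $\varepsilon>0$, the matrix $H+\varepsilon I$ has the same Krylov spaces and no zero pivot. It has also the same sign sequence, since a zero pivot becomes positive and its successor negative. By the right continuity of $\Phi_{\kappa'}$ in $\kappa'$, the inequalities (14) extend to all $H$ with $\|H^{-1}\|\le1$ and $\|H\|\le\kappa'$.

Scaling $H$ so that $\lambda=1$, with $\kappa'=\kappa$, gives the second inequality in (5); the first one is immediate. Scaling it so that $\Lambda=\kappa'$ gives (6). $\square$

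## 4. Worst-Case Systems

We need the classical inverse theorem for Jacobi matrices (Refs. 11, 16). It states that distinct eigenvalues and positive squared first components of the unit eigenvectors, adding up to one, can be prescribed freely for a symmetric tridiagonal matrix with negative off-diagonal entries.

Choose the eigenvalues $0,\theta_1,\dots,\theta_{M-1}$ and weights proportional to $1,A_1^2,\dots,A_{M-1}^2$. The resulting matrix $N$ has a positive unit null vector $x$. It is the matrix of the positive block with $\mu_i=x_i^2$ and $a_i=1/(|N_{i,i+1}|x_ix_{i+1})$. Hence, there is a positive block with $K=1$ and any prescribed $\theta_k$ and $A_k^2>0$. For this block,

$$1/\mu_1=1+\sum_kA_k^2,\qquad1/\mu_M=1+\sum_kB_k^2. \tag{15}$$

**Lemma 4.1.** Let $M\ge2$, $\tau=e^{-\Phi(M)}$, and $\omega^++\omega^->0$. There are a block of either prescribed sign, with $M$ masses and $N\preceq\kappa I$, and numbers $\hat\omega^\pm$ such that

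$$D^\sigma(S,S')\ge\hat\omega^\sigma S'^2-\omega^\sigma S^2,\qquad\hat\omega^++\hat\omega^-=\tau^2(\omega^++\omega^-). \tag{16}$$

**Proof.** Take a positive block with $K=1$, with $\theta$ minimizing $Z$, and with $A_k^2=|L_k|/\tau$. By (10), $|B_k|=\tau|A_k|$. The coefficient of $SS'$ in (11) is $-2\Gamma^\sigma$, where partial fractions give

$$\Gamma^\sigma=1+\sum_k\frac{\sigma L_k}{\theta_k-\sigma}=\prod_k\frac{\theta_k}{\theta_k-\sigma}>0.$$

Hence, for suitable numbers $\omega^\sigma_0$ and $\hat\omega^\sigma$,

$$D^\sigma=\hat\omega^\sigma S'^2-\omega_0^\sigma S^2+(\Gamma^\sigma/\tau)(S-\tau S')^2. \tag{17}$$

The equality case of Lemma 3.2 gives (16) for the pair $\omega_0^\pm$. Differentiating (13) and (17) with respect to $S$ at $(\tau,1)$, we find

$$\omega_0^++\omega_0^-=\frac2\tau\Big[1-\tau+\sum_k\frac{A_k(A_k\tau+B_k)}{\theta_k^2-1}\Big]>0.$$

Three operations leave $N$ unchanged:

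- the reflection, which exchanges the signs $\sigma$;
- the dilation $(\mu,\xi)\to(\mu/t,t\xi)$, $t>0$, which multiplies $\omega_0^\sigma$ and $\hat\omega^\sigma$ by $t$;
- the translation by $t$, which subtracts $\sigma t$ from both.

With them, we obtain the required sign and $\omega_0^\pm=\omega^\pm$. $\square$

The next lemma allows two blocks of opposite signs to share an end mass.

**Lemma 4.2.** In a block with $N\preceq\kappa I$, replace the lowest mass $(\mu,\xi)$ by $(\mu',\xi')$, where

$$\xi'+1/(\kappa\mu')\le\xi+1/(\kappa\mu).$$

The result is a block of the same sign with $N\preceq\kappa I$. The same holds for the highest mass if $\xi'-1/(\kappa\mu')\ge\xi-1/(\kappa\mu)$.

**Proof.** Let $a$ be the distance from the lowest mass to its neighbor, and let $\psi,\bar\psi$ be their variables. The terms of $z^T(\kappa I-N)z$ which involve the lowest mass are

$$\kappa\mu\psi^2-(\psi-\bar\psi)^2/a.$$

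Semidefiniteness forces $\kappa\mu>1/a$, since the mixed term is nonzero. The minimum over $\psi$ is $-\bar\psi^2/[a-1/(\kappa\mu)]$. The replacement does not decrease the positive number $a-1/(\kappa\mu)$, which proves the first claim. The second one follows by reflection. $\square$

**Proof of Theorem 2.1(ii).** We produce a string with no zero pivot. Reflecting it reverses all the signs and preserves $\rho_m$; so, we may assume that $w$ ends with a negative run. We append to $w$ a positive run of length $\ell_{J+1}=1$.

*Step 1. First Block.* Let $1<\theta_1<\dots<\theta_{\ell_1}=\kappa$ be the extremal points of $C_{\ell_1}(\varphi(t))$ in $[1,\kappa]$ other than $1$, and let $Y=\cosh\ell_1\chi$. Interpolation of this polynomial at $1,\theta_1,\dots,\theta_{\ell_1}$ gives

$$\sum_k|L_k|/(\theta_k-1)\le Y.$$

Take a block with $\ell_1+1$ masses, with the sign of the first run, with $K=1$, and with $A_k^2=2Y|L_k|/(\theta_k-1)$. By (10), $\sum_kB_k^2/(\theta_k^2-1)\le1/2$. Set $\omega_1^\sigma=D^\sigma(0,1)$. From (13) and (15),

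$$\omega_1^++\omega_1^-\ge1,\qquad1/\mu_1\le1+2Y^2\le3e^{2\ell_1\chi}. \tag{18}$$

*Step 2. Concatenation.* For $j=2,\dots,J+1$, Lemma 4.1 provides a block with $\ell_j+1$ masses and with the sign of run $j$, which transforms the pair $\omega_{j-1}^\pm$ into a pair $\omega_j^\pm$. Translate all the blocks by the same amount so that $\omega_{J+1}^-=0$, and put $\omega=\omega_{J+1}^+$. Then,

$$\omega=(\omega_1^++\omega_1^-)\prod_{j=2}^{J+1}e^{-2\Phi(\ell_j+1)}>0.$$

List the blocks one after the other, and let $S_{\rm end}$ denote the last partial sum. The inequalities (16) telescope to

$$\|z\|^2-\sigma\sum_i\xi_i(S_i^2-S_{i-1}^2)\ge\omega_{J+1}^\sigma S_{\rm end}^2\ge0,\qquad\sigma=\pm1. \tag{19}$$

*Step 3. Junctions.* Where two blocks meet, the two end masses are either both lowest or both highest in their blocks. Hence, by Lemma 4.2, one of them can replace the other. Treat the junctions from left to right, keeping that mass and deleting the other one.

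Deleting a mass amounts to setting a coordinate of $z$ to zero; thus, (19) persists. We obtain a string of $n=m+2$ masses. Its consecutive blocks share one mass, each block satisfies $N\preceq\kappa I$, and the signs of $a_1,\dots,a_{m+1}$ are $w$ followed by $+$. The first mass and the last mass are unchanged.

*Step 4. Last Pivot.* Consider the last block as given by Lemma 4.1. Since the product $\mu_n\xi_n$ is invariant under dilation, we compute with $K=1$. Here,

$$\theta_1=\kappa,\qquad\tau=(\kappa-1)/(\kappa+1),\qquad A_1B_1=1,\qquad B_1^2=\tau.$$

Differentiating (11) and (17) with respect to $S'$ at $(\tau,1)$ gives

$$0=\omega_{J+1}^-=1-\tau+\xi_n+2\tau/(\kappa+1).$$

Thus, $a_n=\xi_n\le-2/(\kappa+1)$. By (15), $1/\mu_n=2\kappa/(\kappa+1)$. Therefore, $a_n<0$ and $\mu_n|a_n|\ge1/\kappa$.

*Step 5. Conclusion.* Define $H$ by (8) and let $g=-e_1$. By (19), $\|H^{-1}\|\le1$. The positive blocks are pairwise disjoint, so $H\preceq\kappa I$. The negative blocks are pairwise disjoint and do not contain the last mass; together with Step 4, this gives $H\succeq-\kappa I$.

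Finally, add the two inequalities (19) with $z_i=\sqrt{\mu_i}$. This yields $\sum_i\mu_i\le2/\omega$; hence, $\rho_m^2\ge\mu_1\omega/2$ by (9). Using (18) and $e^{-\Phi(2)}\ge3/5$, we obtain

$$\rho_m\ge\frac3{5\sqrt6}\,e^{-\ell_1\chi}\prod_{j=2}^Je^{-\Phi(\ell_j+1)}.$$

By Lemma 2.2(b), $\ell_1\chi\le\Phi(\ell_1+1)+4$. Since $3e^{-4}/(5\sqrt6)>1/250$, relation (7) follows. $\square$

## 5. Inner Iterations of the Truncated Newton Method

Let $\mathcal R_\kappa(w)$ be the supremum of $\rho_m$ over all the pairs $(H,g)$, of any order, admitted in Theorem 2.1(i).

**Corollary 5.1.** Let $\kappa\ge4$.

(a) For every word $w$,

$$c\,\Sigma(w)-C\le\ln(1/\mathcal R_\kappa(w))\le C\,\Sigma(w)+C.$$

(b) If $\min_j\ell_j\to\infty$, $\max_j\ell_j/\sqrt\kappa\to0$, and $\sum_j\ell_j^2/\kappa\to\infty$, then

$$\ln(1/\mathcal R_\kappa(w))\sim\frac2{\pi\kappa}\sum_j\ell_j^2.$$

(c) If $\min_j\ell_j/\sqrt\kappa\to\infty$, then $\ln(1/\mathcal R_\kappa(w))\sim m\chi$.

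**Proof.** (a) The upper bound follows from (7) and Lemma 2.2(c). For the lower bound, (6) with $\kappa'=2\kappa$ and Lemma 2.2(c) account for the runs with $\ell_j\ge3$. The other runs contribute at most $2m/\kappa$ to $\Sigma(w)$ and are accounted for by (2b). Average the two resulting lower bounds on $\ln(1/\rho_m)$.

(b), (c) Use (7) and (6), with $\kappa'=(1+\varepsilon)\kappa$. Estimate each term by Lemma 2.2(a) or 2.2(b), respectively; then, let $\varepsilon\to0$. In case (c), note that $\chi(\kappa')/\chi(\kappa)\to1$ uniformly in $\kappa\ge4$. $\square$

Algorithm TNFLR stops when its own residual satisfies $\|r_i\|\le\eta\|g\|$. To relate this test to $\rho_m$, we assume that every planar step satisfies

$$|\Delta_i|\ge\delta_i^2/2. \tag{20}$$

This is a safeguard of the kind used by Hestenes (Ref. 17). It holds automatically if $v_i=0$. Theorem 2.1 and Corollary 5.1 do not need it.

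**Lemma 5.1.** Under (20), for every step starting at the index $i$, the residual before the step or the residual after it has norm at most $2\kappa\rho_{i-1}\|g\|$.

**Proof.** The vector $p_i$ spans the orthogonal complement of $H\mathcal K_{i-1}$ in $\mathcal K_i$. Hence,

$$\rho_{i-1}\|g\|=\|r_i\|^2/\|p_i\|.$$

Let $b$ be the norm of the component of $Hp_i$ orthogonal to $\mathcal K_i$. Then, $b\le\Lambda\|r_i\|$ and $b\le\sqrt{\delta_i}$, where $\delta_i=\|Hp_i\|^2$.

In a standard step with $r_{i+1}\ne0$, the vector $Hp_i$ is a multiple of $r_i-r_{i+1}$. Therefore,

$$\frac1{\|r_i\|^2}+\frac1{\|r_{i+1}\|^2}=\frac{\|Hp_i\|^2}{b^2\|r_i\|^2}\ge\frac{\|p_i\|^2}{\kappa^2\|r_i\|^4},$$

which proves the claim.

In a planar step, the coefficient of $q_i$ is $\hat d=(v_i^2-\delta_i\|r_i\|^2)/\Delta_i$. Since $v_i=r_i^THp_i$, the Cauchy–Schwarz inequality and (20) give $|\hat d|\le2\|r_i\|^2/\delta_i$. The new residual is the component of $-\hat dHq_i$ orthogonal to $\mathcal K_{i+1}$. Thus,

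$$\|r_{i+2}\|\le|\hat d|\Lambda b\le2\kappa\|r_i\|^2/\|p_i\|.\qquad\square$$

**Theorem 5.1.** Let $\kappa\ge4$, $0<\eta<1$, and $L=\ln(2\kappa/\eta)$.

(i) Let $H$ have condition number at most $\kappa$ and let (20) hold. Suppose that the inner iterations have not stopped at any Krylov dimension up to $m+3$, and that the first $m$ signs form at most $J$ runs. Then,

$$m\le C\min\{\kappa L,\ \sqrt\kappa\,L+\sqrt{J\kappa L}\}. \tag{21}$$

(ii) There is an absolute constant $\eta_0>0$ with the following property. If $\eta\le\min\{\eta_0,1/\kappa\}$ and $J\ge1$, there are a system with condition number at most $\kappa$ and an integer $m$, at least $c$ times the minimum in (21), such that $\rho_m>\eta$ and the first $m$ signs form at most $J$ runs.

**Proof.** (i) Some step starts at the index $m+1$ or $m+2$, and it ends at a dimension at most $m+3$. By Lemma 5.1, $\rho_m>\eta/(2\kappa)$. Corollary 5.1(a) gives $\Sigma(w)\le CL$. On the other hand, $\Sigma(w)\ge m/\kappa$ and, by the Cauchy–Schwarz inequality,

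$$\Sigma(w)\ge\sum_j\frac{\ell_j^2}{\kappa+\ell_j\sqrt\kappa}\ge\frac{m^2}{J\kappa+m\sqrt\kappa}.$$

These inequalities imply (21).

(ii) Here, $L\le3\ln(1/\eta)$. By (7) and Lemma 2.2(c), there is an absolute constant $c_1>0$ such that, for $\eta_0$ small, every word with $\Sigma(w)\le c_1L$ is produced by a system with $\rho_m>\eta$. Two such words are:

- one run of length $\lfloor c_1\sqrt\kappa L\rfloor$;
- $J'=\min\{J,\lfloor c_1\kappa L\rfloor\}$ runs, each of length $\lfloor(c_1\kappa L/J')^{1/2}\rfloor$.

The longer of the two has the required length. $\square$

## 6. Conclusions

The signs which Algorithm FLR computes in order to build its search direction carry sharp information on its convergence. For each sign sequence, the logarithm of the worst-case least residual is a sum of independent contributions of the runs, up to the shifts and prefactors in Theorem 2.1. Under the safeguard (20), a truncated Newton method may cross a number of sign changes of order $\ln(\kappa/\eta)$ and still retain the order of the iteration bound for convex problems. The number of negative curvature steps between these changes plays no role.

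Two questions remain open. The first one is the exact contribution of a run: our bounds place it between $\Phi(\ell-1)$ and $\Phi(\ell+1)$, so that, for short runs, only its order is determined. The second one is the effect of the loss of conjugacy in finite precision, which our analysis does not cover.
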